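\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\fa}{\mathfrak{a}_{0}}
\newcommand{\fb}{\mathfrak{b}_{0}}
\newcommand{\fc}{\mathfrak{c}_{0}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Optimal Bounds on Deep Neural Network Taylor Remainders with Respect to Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error made by linearizing a deep neural network (DNN) in its parameters is known to be at most the squared parameter error times a quadratic polynomial in the input norm. The known coefficients grow exponentially with depth, and the activations must be smooth. This paper improves the bound in two ways. First, under the same hypotheses, we obtain a polynomial whose coefficients remain bounded as the depth grows. Second, we lower the degree from two to one and allow nonsmooth activations such as ReLU. For any input distribution, every ball of admissible parameters contains a point whose mean remainder against all other parameters obeys a bound linear in the mean input norm. At the cost of a factor proportional to the number of parameters, most points of the ball have this property. The second result follows from a pointwise bound on the remainder by the Bregman divergence of an explicit convex function. Lower bounds show that both results are optimal up to constant factors, and that a smooth activation admits the linear bound exactly when its derivative has finite total variation.
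\end{abstract}

\section{Introduction}

Adaptive controllers built on deep neural networks (DNNs) are analyzed by linearizing the network about the current parameter estimate, so their stability conditions depend on the size of a Taylor remainder \cite{Patil2022,Le2025}. Patil, Fallin, Nino, Hart, and Dixon \cite[Theorem 1]{Patil2025} bounded this remainder by $\rho_{0}(\|\sigma\|)\|\tilde{\theta}\|^{2}$, where $\sigma$ is the input, $\tilde{\theta}$ is the parameter error, and $\rho_{0}$ is a quadratic polynomial. For $k$ hidden layers, activation slopes at most $\fb$, and parameters of Euclidean norm at most $\bar{\theta}$, the leading coefficient of $\rho_{0}$ grows at least like $(\fb\bar{\theta})^{2k}$. The rectified linear unit (ReLU) is not covered. Herrera, Krach, and Teichmann \cite{Herrera} bounded the Lipschitz constant of the parameter gradient under entrywise weight constraints, also with exponential growth in $k$. They noted that a Euclidean constraint leads to a difficult problem of allocating weight among the layers. Stronger estimates are available for very wide networks near a random initialization \cite{Liu2020,AllenZhu2019}, but these do not apply on an arbitrary bounded parameter set.

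This paper determines the size of the remainder on a Euclidean ball. Let $S=\fb^{2}\bar{\theta}^{2}$, and suppress constants that depend on the activations. Theorem \ref{thm:uniform} replaces $\rho_{0}$ by a polynomial that, for every depth, is of order at most
\[
(1+S)\,e^{S/e}\,(1+\|\sigma\|)^{2}.
\]
Theorems \ref{thm:bregman} and \ref{thm:linear} show that this worst case is exceptional. Every small ball of radius $r$ contains a parameter for which the coefficient of $\|\tilde{\theta}\|^{2}$ is of order at most
\[
r^{-1}\sqrt{1+S}\,e^{S/(2e)}\,(1+\|\sigma\|),
\]
which is the square root of the worst case divided by $r$. The same is true after averaging over any input distribution, and ReLU networks are included. Theorem \ref{thm:lower} gives matching lower bounds.

Several ingredients have antecedents. Taheri, Xie, and Lederer \cite{Taheri} used a norm budget shared among the layers to obtain first-order bounds that improve with depth, for networks without biases. Differences of convex functions are stable under composition \cite{Hartman}, and the convex function in Theorem \ref{thm:bregman} is a control function in the sense of \cite{Vesely}. Layerwise decompositions of piecewise linear networks into convex parts appear in \cite{Berrada,Zhang2018,Awasthi}, and composition of functions whose derivatives have bounded variation is studied in \cite{Bourdaud}. For a fixed input, these facts and Alexandrov's theorem already give some finite quadratic bound at almost every parameter. The contribution here is the optimal size of that bound, obtained from a decomposition in all the weights jointly that loses nothing with width or depth. Lemma \ref{lem:touch} adapts the touching argument of McMullen, as presented by Azagra, Cappello, and Haj{\l}asz \cite{Azagra}. All proofs below are self-contained.

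\section{Preliminaries on Deep Neural Networks and Activation Functions}

We use the architecture of \cite{Patil2025}. Let $\sigma\in\RR^{L_{\mathrm{in}}}$ be the input and let $\sigma_{a}\triangleq[\sigma^{\top}\;1]^{\top}$. The weights and biases are stored in matrices $V_{j}\in\RR^{L_{j}\times L_{j+1}}$ for $j\in\{0,\ldots,k\}$, where $k\geq1$, $L_{0}=L_{\mathrm{in}}+1$, and $L_{k+1}=n$. The DNN is $\Phi(\sigma,\theta)\triangleq\Phi_{k}$, where
\begin{equation}
\Phi_{j}\triangleq V_{j}^{\top}\varphi_{j},\qquad\varphi_{0}\triangleq\sigma_{a},\qquad\varphi_{j}\triangleq\phi_{j}(\Phi_{j-1})\quad(j\geq1).\label{eq:dnn}
\end{equation}
The map $\phi_{j}$ applies a scalar activation $\varsigma_{j,i}$ to the $i^{th}$ coordinate, and the last of these is the constant $1$, which supplies the bias. The vector $\theta\in\RR^{p}$ lists the entries of all the $V_{j}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_{F}$, so that $\|\theta\|^{2}=\sum_{j}\|V_{j}\|_{F}^{2}$. Admissible parameters form a compact convex set $\Theta\subset\{\theta:\|\theta\|\leq\bar{\theta}\}$, where $\bar{\theta}>0$.

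Each result uses one of the following two assumptions, in which $\fa\geq1$ and $\fb,\fc>0$.

\begin{assumption}\label{as:smooth}
For every $j$, $\|\phi_{j}(0)\|\leq\fa$. Every activation $\varsigma=\varsigma_{j,i}$ is twice continuously differentiable, with $|\varsigma'|\leq\fb$ and $|\varsigma''|\leq\fc$.
\end{assumption}

\begin{assumption}\label{as:bv}
For every $j$, $\|\phi_{j}(0)\|\leq\fa$. Every activation $\varsigma=\varsigma_{j,i}$ is an indefinite integral of a prescribed function $\varsigma':\RR\to\RR$, and there is a function $g'=g'_{j,i}:\RR\to\RR$ such that $g'+\varsigma'$ and $g'-\varsigma'$ are nondecreasing and $|g'|+|\varsigma'|\leq\fb$.
\end{assumption}

\begin{rem}\label{rem:activations}
Assumption \ref{as:smooth} follows from the hypotheses of \cite{Patil2025}, with the same constants. If the activations other than the bias entry vanish at zero, then $\fa=1$ is admissible for every width.

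Assumption \ref{as:bv} holds for some $\fb$ exactly when each $\varsigma'$ has finite total variation. Necessity is clear. Conversely, if the total variation is $v$, let $g'(\zeta)$ be the variation of $\varsigma'$ on $(-\infty,\zeta]$ minus $v/2$. This covers Swish and GELU.

For many activations, $\fb$ can be taken to be the largest slope. Suppose $0\leq\varsigma'\leq\fb$, with $\varsigma'$ nondecreasing on an interval $I=(-\infty,\zeta_{0}]$ or $I=\RR$ and nonincreasing off $I$. Then $g'=\varsigma'-\fb$ on $I$ and $g'=\fb-\varsigma'$ off $I$ is a valid choice. This applies to the hyperbolic tangent, the logistic function, softplus, leaky ReLU, and ReLU with any value $\varsigma'(0)\in[0,1]$.
\end{rem}

For a quantity $F$ computed from $\theta$, let $F'(\theta)$ denote the Jacobian given by the chain and product rules with the prescribed values of $\varsigma'$. This is the Jacobian returned by backpropagation, and it is the classical one under Assumption \ref{as:smooth}. Given $\theta^{*}$ and $\hat{\theta}$, let $\tilde{\theta}\triangleq\theta^{*}-\hat{\theta}$ and $\tilde{V}_{j}\triangleq V_{j}^{*}-\hat{V}_{j}$, where stars and hats indicate the point of evaluation. Define
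\[
\dot{F}\triangleq F'(\hat{\theta})\tilde{\theta},\qquad R[F]\triangleq F(\theta^{*})-F(\hat{\theta})-\dot{F}.
\]
The remainder to be bounded is
\begin{equation}
R(\sigma,\theta^{*},\hat{\theta})\triangleq R[\Phi]=\Phi(\sigma,\theta^{*})-\Phi(\sigma,\hat{\theta})-\Phi'(\sigma,\hat{\theta})\tilde{\theta}.\label{eq:R}
\end{equation}
The bounds are expressed through an effective depth $m$ and a gain per layer $\tau$, defined by
\[
S\triangleq\fb^{2}\bar{\theta}^{2},\qquad m\triangleq\min\{k,S/e\},\qquad\tau\triangleq\sqrt{S/m},
\]
and through three affine functions of $\|\sigma\|$,
\begin{equation}
A\triangleq\|\sigma\|+6\fa,\qquad\Lambda\triangleq\sqrt{1+em}\;\tau^{m}A,\qquad\Gamma\triangleq\sqrt{e}\,(1+em)\,\tau^{m-1}A.\label{eq:constants}
\end{equation}
Since $em\leq S$, $\tau\geq\sqrt{e}$, and $\tau^{m}=(S/m)^{m/2}\leq e^{S/(2e)}$, at every depth
\begin{equation}
\Lambda\leq\sqrt{1+S}\,e^{S/(2e)}A,\qquad\Gamma\leq(1+S)\,e^{S/(2e)}A.\label{eq:depthfree}
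\end{equation}

\section{Bounding Analysis for DNN Derivatives and a Majorant Network}

This section reduces the remainder to scalar quantities and bounds them. Lemma \ref{lem:scalar} treats the allocation of weight among the layers, Lemma \ref{lem:hessian} applies it to smooth DNNs, and Lemma \ref{lem:majorant} provides a substitute for second derivatives under Assumption \ref{as:bv}.

For $x=(x_{0},\ldots,x_{k})\in\RR_{\geq0}^{k+1}$, let $\pi_{j}\triangleq\prod_{l=j+1}^{k}x_{l}$, with empty products equal to $1$, and define
\begin{align*}
\cQ_{0} & \triangleq\cJ_{0}\triangleq\|\sigma_{a}\|, & \cQ_{j} & \triangleq x_{j-1}\cQ_{j-1}+\fa, & \cJ_{j} & \triangleq\big(\cQ_{j}^{2}+x_{j}^{2}\cJ_{j-1}^{2}\big)^{1/2},\\
 &  & \cT & \triangleq\Big(\sum_{j=1}^{k}\pi_{j}^{2}\cJ_{j-1}^{2}\Big)^{1/2}, & \cH & \triangleq\sum_{j=1}^{k}\pi_{j}x_{j}\cJ_{j-1}^{2}.
\end{align*}
With $\delta_{j}\triangleq(\sum_{l\leq j}\|\tilde{V}_{l}\|_{F}^{2})^{1/2}\leq\|\tilde{\theta}\|$, the Cauchy--Schwarz inequality gives
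\begin{equation}
\cQ_{j}\|\tilde{V}_{j}\|_{F}+x_{j}\cJ_{j-1}\delta_{j-1}\leq\cJ_{j}\delta_{j},\qquad\sum_{j=1}^{k}\pi_{j}\cJ_{j-1}\|\tilde{V}_{j}\|_{F}\leq\cT\|\tilde{\theta}\|.\label{eq:CS}
\end{equation}

\begin{lem}\label{lem:scalar}
If $\|x\|^{2}\leq S$, then $\cJ_{k}\leq\Lambda$, $\cT\leq\Gamma$, and $\cH\leq4\Lambda^{2}/\tau$.
\end{lem}

\begin{proof}
First let $x\in\RR_{\geq0}^{k+1}$ be arbitrary, and put
\[
X\triangleq\|x\|^{2},\qquad\cE_{j}\triangleq\exp\Big(\frac{1}{2e}\sum_{l<j}x_{l}^{2}\Big),\qquad y_{l}\triangleq x_{l}e^{-x_{l}^{2}/(2e)}.
\]
The function $t\mapsto te^{-t^{2}/(2e)}$ has maximum $1$, so $y_{l}\leq\min\{1,x_{l}\}$. We claim that
\begin{equation}
\cQ_{j}\leq A\cE_{j}-(2e-2)\fa.\label{eq:Q}
\end{equation}
This holds for $j=0$ because $\|\sigma_{a}\|\leq\|\sigma\|+\fa$. Suppose it holds for $j$. Using $A\cE_{j}\geq2e\fa$ and $e^{x_{j}^{2}/(2e)}\geq x_{j}$ yields
\begin{align*}
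A\cE_{j+1}-(2e-2)\fa-\cQ_{j+1} & \geq A\cE_{j}\big(e^{x_{j}^{2}/(2e)}-x_{j}\big)+(2e-2)\fa x_{j}-(2e-1)\fa\\
 & \geq2e\fa\Big(1+\frac{x_{j}^{2}}{2e}-x_{j}\Big)+(2e-2)\fa x_{j}-(2e-1)\fa\\
 & =\fa(x_{j}-1)^{2}\geq0,
\end{align*}
which proves (\ref{eq:Q}).

For $i\leq j$ we have $\cE_{i}\prod_{l=i+1}^{j}x_{l}\leq\cE_{j+1}\prod_{l=i+1}^{j}y_{l}$. The last product equals $1$ if $i=j$ and is at most $x_{i+1}$ otherwise. Hence,
\begin{equation}
\sum_{i=0}^{j}\cE_{i}^{2}\prod_{l=i+1}^{j}x_{l}^{2}\leq(1+X)\cE_{j+1}^{2}.\label{eq:sum}
\end{equation}
Since $\cJ_{j}^{2}=\sum_{i=0}^{j}\cQ_{i}^{2}\prod_{l=i+1}^{j}x_{l}^{2}$, (\ref{eq:Q}) and (\ref{eq:sum}) give $\cJ_{j}^{2}\leq A^{2}(1+X)\cE_{j+1}^{2}$. Substituting this into $\cT$ and applying (\ref{eq:sum}) with $j=k$ yields
\begin{equation}
\cJ_{k}^{2}\leq A^{2}(1+X)e^{X/e},\qquad\cT^{2}\leq A^{2}(1+X)^{2}e^{X/e}.\label{eq:JT}
\end{equation}
The function $t\mapsto te^{-t^{2}/e}$ has maximum $2^{-1/2}$, and $\sum_{i\geq1}2^{-i/2}=1+\sqrt{2}$. Therefore,
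\begin{equation}
\cH\leq A^{2}(1+X)e^{X/e}\sum_{j=1}^{k}\prod_{l=j}^{k}x_{l}e^{-x_{l}^{2}/e}\leq(1+\sqrt{2})A^{2}(1+X)e^{X/e}.\label{eq:H}
\end{equation}

Now suppose $\|x\|^{2}\leq S$, and let $\kappa\triangleq\tau/\sqrt{e}\geq1$, so that $\|x/\kappa\|^{2}\leq em$. The quantities $\cJ_{k}^{2}$, $\cT^{2}$, and $\cH$ are polynomials in $x$ with nonnegative coefficients and degrees at most $2k$, $2k-2$, and $2k-1$. Their values at $x$ are thus at most $\kappa^{2k}$, $\kappa^{2k-2}$, and $\kappa^{2k-1}$ times their values at $x/\kappa$. Either $m=k$ or $\kappa=1$, and in both cases $\kappa^{2k}e^{m}=\tau^{2m}$. Applying (\ref{eq:JT}) and (\ref{eq:H}) at $x/\kappa$ and using $(1+\sqrt{2})\sqrt{e}<4$ completes the proof.
\end{proof}

The last step uses $k$ only as an upper bound on the degrees. Hence all upper bounds in this paper remain valid, with the same $m$ and $\tau$, for DNNs with fewer than $k$ hidden layers.

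\begin{lem}\label{lem:hessian}
Under Assumption \ref{as:smooth}, $\|\Phi'(\sigma,\hat{\theta})\|\leq\Lambda$ for all $\hat{\theta}\in\Theta$. Furthermore, for every $\tilde{\theta}\in\RR^{p}$,
\[
\Big\|\frac{d^{2}}{dt^{2}}\Phi(\sigma,\hat{\theta}+t\tilde{\theta})\Big|_{t=0}\Big\|\leq\Big(\frac{4\fc}{\fb\tau}\Lambda^{2}+2\fb\Gamma\Big)\|\tilde{\theta}\|^{2}.
\]
\end{lem}

\begin{proof}
Take $x_{j}=\fb\|\hat{V}_{j}\|$, so that $\|x\|^{2}\leq S$. Since $\|\phi_{j}(y)\|\leq\fb\|y\|+\fa$, induction gives $\|\hat{\varphi}_{j}\|\leq\cQ_{j}$. Differentiating (\ref{eq:dnn}) along the line gives $\dot{\Phi}_{0}=\tilde{V}_{0}^{\top}\sigma_{a}$, $\ddot{\Phi}_{0}=0$, and
\begin{align*}
\dot{\Phi}_{j} & =\tilde{V}_{j}^{\top}\hat{\varphi}_{j}+\hat{V}_{j}^{\top}\phi_{j}'\dot{\Phi}_{j-1},\\
\ddot{\Phi}_{j} & =2\tilde{V}_{j}^{\top}\phi_{j}'\dot{\Phi}_{j-1}+\hat{V}_{j}^{\top}\phi_{j}''[\dot{\Phi}_{j-1},\dot{\Phi}_{j-1}]+\hat{V}_{j}^{\top}\phi_{j}'\ddot{\Phi}_{j-1},
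\end{align*}
where the derivatives of $\phi_{j}$ are evaluated at $\hat{\Phi}_{j-1}$. The first identity and (\ref{eq:CS}) give $\|\dot{\Phi}_{j}\|\leq\cJ_{j}\delta_{j}$ by induction. Because $\phi_{j}$ acts coordinatewise, $\|\phi_{j}''[v,v]\|\leq\fc\|v\|^{2}$, and so
\[
\|\ddot{\Phi}_{j}\|\leq2\fb\cJ_{j-1}\|\tilde{V}_{j}\|_{F}\|\tilde{\theta}\|+\frac{\fc}{\fb}x_{j}\cJ_{j-1}^{2}\|\tilde{\theta}\|^{2}+x_{j}\|\ddot{\Phi}_{j-1}\|.
\]
Iterating and using (\ref{eq:CS}) yields $\|\ddot{\Phi}_{k}\|\leq(2\fb\cT+\fc\cH/\fb)\|\tilde{\theta}\|^{2}$. Both claims now follow from Lemma \ref{lem:scalar}.
\end{proof}

The term $\Lambda^{2}$ comes from the curvature of the activations. Under Assumption \ref{as:bv}, this curvature can be absorbed into a second, scalar-valued network whose gradient is only of size $\Lambda$.

To define it, let absolute values and inequalities act entrywise, with one convention: a vector in the output space $\RR^{n}$ counts as a single entry, whose absolute value is its Euclidean norm. Thus $|\Phi_{k}|=\|\Phi_{k}\|$, and $|V_{k}|\in\RR^{L_{k}}$ is the column of row norms of $V_{k}$. Let $W_{j}\triangleq|V_{j}|$. For every $j$, $\|W_{j}\|_{F}=\|V_{j}\|_{F}$ and $|V_{j}^{\top}v|\leq W_{j}^{\top}|v|$. Assign the derivative $0$ to the absolute value at the origin. Because the absolute value is convex and $1$-Lipschitz,
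\begin{equation}
|\dot{W}_{j}|\leq|\tilde{V}_{j}|,\qquad|W_{j}^{*}-\hat{W}_{j}|\leq|\tilde{V}_{j}|,\qquad R[W_{j}]\geq0.\label{eq:W}
\end{equation}
For each activation, let $g(\zeta)\triangleq|\varsigma(0)|+\int_{0}^{\zeta}g'$, with prescribed derivative $g'$. For the bias entry, take $\varsigma'=g'=0$. Let $g_{j}$ apply the functions $g_{j,i}$ coordinatewise. The \emph{majorant network} is $P(\sigma,\theta)\triangleq P_{k}\in\RR$, where
\begin{equation}
P_{j}\triangleq W_{j}^{\top}\psi_{j},\qquad\psi_{0}\triangleq|\sigma_{a}|,\qquad\psi_{j}\triangleq\fb P_{j-1}+g_{j}(\Phi_{j-1})\quad(j\geq1).\label{eq:P}
\end{equation}

\begin{lem}\label{lem:majorant}
Let Assumption \ref{as:bv} hold, and let $\theta^{*},\hat{\theta}\in\RR^{p}$. If $x_{j}\geq\fb\|\hat{V}_{j}\|_{F}$ for all $j$, then $\|P'(\sigma,\hat{\theta})\|\leq2\cJ_{k}$. Furthermore, if also $x_{j}\geq\fb\|V_{j}^{*}\|_{F}$ for all $j$, then
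\begin{equation}
\|R[\Phi]\|\leq R[P]+2\fb\cT\|\tilde{\theta}\|^{2}.\label{eq:local}
\end{equation}
\end{lem}

\begin{proof}
We first bound the layers. The two functions $g\pm\varsigma$ are $\fb$-Lipschitz, and their values at zero lie in $[0,2|\varsigma(0)|]$. Hence,
\[
|\varsigma(\zeta)|\leq g(\zeta)+\fb|\zeta|,\qquad|\varsigma(\zeta)|+g(\zeta)\leq2|\varsigma(0)|+\fb|\zeta|.
\]
By the first inequality and induction, $\psi_{j}\geq|\varphi_{j}|$ and $P_{j}\geq|\Phi_{j}|$. In particular, $\psi_{j}\geq0$. By the second, $u_{j}\triangleq|\varphi_{j}|+\psi_{j}$ satisfies
\[
0\leq u_{j+1}\leq2|\phi_{j+1}(0)|+\fb(|\Phi_{j}|+P_{j})\leq2|\phi_{j+1}(0)|+\fb W_{j}^{\top}u_{j}.
\]
Since $u_{0}=2|\sigma_{a}|$, it follows that $\|\hat{u}_{j}\|\leq2\cQ_{j}$.

Next, let $d_{j}\triangleq|\dot{\Phi}_{j}|+|\dot{P}_{j}|$. The condition $|g'|+|\varsigma'|\leq\fb$ gives
\begin{equation}
|\dot{\varphi}_{j}|+|\dot{\psi}_{j}|\leq\fb d_{j-1}\qquad(j\geq1).\label{eq:d}
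\end{equation}
The product rule and (\ref{eq:W}) then give $d_{0}\leq|\tilde{V}_{0}|^{\top}\hat{u}_{0}$ and $d_{j}\leq|\tilde{V}_{j}|^{\top}\hat{u}_{j}+\fb\hat{W}_{j}^{\top}d_{j-1}$. By (\ref{eq:CS}) and induction, $\|d_{j}\|\leq2\cJ_{j}\delta_{j}$. The direction $\tilde{\theta}$ is arbitrary, so the case $j=k$ proves the first claim.

For the second claim, define $\Delta_{j}\triangleq|R[\Phi_{j}]|-R[P_{j}]$, and let $\Delta_{j}^{+}$ be its entrywise positive part. Since $R[\Phi_{0}]=0$ and $R[P_{0}]=R[W_{0}]^{\top}\psi_{0}\geq0$, we have $\Delta_{0}^{+}=0$. Let $j\geq1$, let $z$ be a coordinate of $\Phi_{j-1}$, and let $f$ be either of the corresponding functions $g\pm\varsigma$. Because $f'$ is nondecreasing and $|f'|\leq\fb$,
\[
R[f(z)]=f(z^{*})-f(\hat{z})-f'(\hat{z})\dot{z}\geq f'(\hat{z})R[z]\geq-\fb|R[z]|.
\]
Using both signs yields
\begin{equation}
|R[\varphi_{j}]|\leq R[g_{j}(\Phi_{j-1})]+\fb|R[\Phi_{j-1}]|=R[\psi_{j}]+\fb\Delta_{j-1}.\label{eq:act}
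\end{equation}
Expanding the products in (\ref{eq:dnn}) and (\ref{eq:P}) gives the identities
\begin{align*}
R[\Phi_{j}] & =V_{j}^{*\top}R[\varphi_{j}]+\tilde{V}_{j}^{\top}\dot{\varphi}_{j},\\
R[P_{j}] & =W_{j}^{*\top}R[\psi_{j}]+(W_{j}^{*}-\hat{W}_{j})^{\top}\dot{\psi}_{j}+R[W_{j}]^{\top}\hat{\psi}_{j}.
\end{align*}
The last term is nonnegative. Therefore (\ref{eq:W}), (\ref{eq:d}), and (\ref{eq:act}) imply
\[
\Delta_{j}\leq\fb W_{j}^{*\top}\Delta_{j-1}^{+}+\fb|\tilde{V}_{j}|^{\top}d_{j-1},
\]
and so $\|\Delta_{j}^{+}\|\leq x_{j}\|\Delta_{j-1}^{+}\|+2\fb\cJ_{j-1}\|\tilde{V}_{j}\|_{F}\|\tilde{\theta}\|$. Iterating and applying (\ref{eq:CS}) yields $\Delta_{k}\leq2\fb\cT\|\tilde{\theta}\|^{2}$, which is (\ref{eq:local}).
\end{proof}

\section{Bounds on the Remainder in First-Order Taylor Series Approximation}

We now apply the lemmas to the remainder in (\ref{eq:R}). The first theorem strengthens \cite[Theorem 1]{Patil2025} under the hypotheses of that result.

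\begin{thm}\label{thm:uniform}
Under Assumption \ref{as:smooth}, $\|R(\sigma,\theta^{*},\hat{\theta})\|\leq\rho(\|\sigma\|)\|\tilde{\theta}\|^{2}$ for all inputs $\sigma$ and all $\theta^{*},\hat{\theta}\in\Theta$, where
\begin{equation}
\rho(\|\sigma\|)\triangleq(1+em)\Big(\frac{2\fc}{\fb}\tau^{2m-1}(\|\sigma\|+6\fa)^{2}+\sqrt{e}\,\fb\tau^{m-1}(\|\sigma\|+6\fa)\Big).\label{eq:rho}
\end{equation}
Furthermore, for all depths, widths, and output sizes,
\[
\rho(\|\sigma\|)\leq(1+S)\Big(\frac{5\fc}{4\fb}e^{S/e}(\|\sigma\|+6\fa)^{2}+\fb e^{S/(2e)}(\|\sigma\|+6\fa)\Big).
\]
\end{thm}

\begin{proof}
The remainder equals $\int_{0}^{1}(1-t)\frac{d^{2}}{dt^{2}}\Phi(\sigma,\hat{\theta}+t\tilde{\theta})\,dt$, and the segment of integration lies in $\Theta$. Lemma \ref{lem:hessian} gives the coefficient $2\fc\Lambda^{2}/(\fb\tau)+\fb\Gamma$, which is (\ref{eq:rho}). The second bound follows from (\ref{eq:depthfree}) and $2/\tau\leq2/\sqrt{e}<5/4$.
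\end{proof}

\begin{rem}
The coefficient of $\|\sigma\|^{2}$ in \cite[Eq.~(21)]{Patil2025} is at least $\frac{n\fc}{2\fb}S^{k-1/2}$, as its term with $q=j=0$ shows. For $k\leq S/e$, its ratio to the coefficient in (\ref{eq:rho}) is at least $nk^{k-1/2}/(4+4ek)$. For $k\geq S/e$, (\ref{eq:rho}) no longer depends on $k$. For example, if $\fb=1$, $\bar{\theta}=5$, and $k=20$, the coefficient decreases from more than $9\times10^{26}\,n\fc$ to less than $3.2\times10^{5}\,\fc$.
\end{rem}

The next theorem also holds for all pairs of parameters. It needs no second derivatives, and its constants are affine in $\|\sigma\|$.

\begin{thm}\label{thm:bregman}
Let Assumption \ref{as:bv} hold. Fix $\theta_{c}\in\RR^{p}$, and define
\[
\Psi(\sigma,\theta)\triangleq P(\sigma,\theta)+2\fb\Gamma\|\theta-\theta_{c}\|^{2}.
\]
Then $\|P'(\sigma,\cdot)\|\leq2\Lambda$ on $\Theta$, and for all $\theta^{*},\hat{\theta}\in\Theta$,
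\begin{equation}
\|R(\sigma,\theta^{*},\hat{\theta})\|\leq\Psi(\sigma,\theta^{*})-\Psi(\sigma,\hat{\theta})-\Psi'(\sigma,\hat{\theta})\tilde{\theta}.\label{eq:bregman}
\end{equation}
In particular, $\Psi(\sigma,\cdot)$ is convex on $\Theta$ with subgradient $\Psi'$. In addition, if the points $\theta_{i}=\theta_{0}+ih$, $i\in\{0,\ldots,N\}$, divide a segment in $\Theta$ of length $\ell>0$ into equal steps, then
\begin{equation}
\frac{1}{N}\sum_{i=0}^{N-1}\|R(\sigma,\theta_{i+1},\theta_{i})\|\leq4\Big(\frac{\Lambda}{\ell}+\fb\Gamma\Big)\|h\|^{2}.\label{eq:segment}
\end{equation}
\end{thm}

\begin{proof}
The bound on $P'$ follows from Lemmas \ref{lem:scalar} and \ref{lem:majorant} with $x_{j}=\fb\|\hat{V}_{j}\|_{F}$.

To prove (\ref{eq:bregman}), take $x_{j}=\fb\max\{\|\hat{V}_{j}\|_{F},\|V_{j}^{*}\|_{F}\}$, so that $\|x\|\leq\sqrt{S}+\fb\|\tilde{\theta}\|$. Fix $\sigma$ and $\varepsilon>0$. By Lemma \ref{lem:scalar} and the uniform continuity of $\cT$ on bounded sets, there is $\delta>0$ such that $\cT\leq\Gamma+\varepsilon$ for all pairs in $\Theta$ with $\|\tilde{\theta}\|\leq\delta$. For a unit vector $v\in\RR^{n}$, let
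\[
F(\theta)\triangleq P(\sigma,\theta)+2\fb(\Gamma+\varepsilon)\|\theta-\theta_{c}\|^{2}-v^{\top}\Phi(\sigma,\theta).
\]
By (\ref{eq:local}), $R[F]\geq0$ for all such pairs. Given an arbitrary pair in $\Theta$, divide the segment from $\theta_{0}=\hat{\theta}$ to $\theta_{N}=\theta^{*}$ into equal steps $h$ with $\|h\|\leq\delta$. Applying $R[F]\geq0$ to each step in both directions gives
\[
F'(\theta_{i})h\leq F(\theta_{i+1})-F(\theta_{i})\leq F'(\theta_{i+1})h.
\]
Every increment is therefore at least $F'(\hat{\theta})h$, and summing shows that $R[F]\geq0$ for the given pair. Letting $\varepsilon\to0$ and maximizing over $v$ yields (\ref{eq:bregman}).

Finally, by (\ref{eq:bregman}) and convexity, the $i^{th}$ term in (\ref{eq:segment}) is at most $(\Psi'(\sigma,\theta_{i+1})-\Psi'(\sigma,\theta_{i}))h$. These terms telescope to at most $(4\Lambda+4\fb\Gamma\ell)\|h\|$. Dividing by $N=\ell/\|h\|$ gives (\ref{eq:segment}).
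\end{proof}

The right side of (\ref{eq:bregman}) is the Bregman divergence of $\Psi$. To turn it into a multiple of $\|\tilde{\theta}\|^{2}$, we locate points at which a convex function is touched from above by a paraboloid.

\begin{lem}\label{lem:touch}
Let $\cB\subset\RR^{p}$ be a closed ball of radius $r>0$, and let $F:\cB\to\RR$ have at each point a subgradient $F'$ of norm at most $K>0$. Let $\lambda\in(0,1]$ and $\eta\triangleq\lambda r/2$. Then there is a nonempty compact set $\cG\subset\cB$, at distance at least $\eta$ from the complement of $\cB$, such that $\mathrm{vol}(\cG)\geq(1-\lambda)^{p}\,\mathrm{vol}(\cB)$ and
\begin{equation}
(F'(\theta)-F'(z))(\theta-z)\leq\frac{2K}{\eta}\|\theta-z\|^{2}\qquad\text{for all }z\in\cG,\ \theta\in\cB.\label{eq:touch}
\end{equation}
\end{lem}

\begin{proof}
Extend $F$ to $\RR^{p}$ as the supremum of the affine functions $F(\theta)+F'(\theta)(\cdot-\theta)$ over $\theta\in\cB$. The extension is convex and $K$-Lipschitz, and it retains the given subgradients. Put $t\triangleq K/\eta$, and let $\cB_{0}$ be the closed ball concentric with $\cB$ of radius $(1-\lambda)r$. Let $\cG$ consist of all $z$ that maximize $F-\frac{t}{2}\|\cdot-y\|^{2}$ over $\RR^{p}$ for some $y\in\cB_{0}$. Every $y$ has a maximizer, because $F$ is Lipschitz. For such a pair, $\xi\triangleq t(z-y)$ satisfies
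\begin{equation}
F(z+h)\leq F(z)+\xi^{\top}h+\tfrac{t}{2}\|h\|^{2}\qquad\text{for all }h\in\RR^{p}.\label{eq:parab}
\end{equation}
Hence $\xi$ is the only subgradient at $z$. It follows that $\|z-y\|\leq K/t=\eta$, so $z$ lies within $r-\eta$ of the center, and $F'(z)=\xi^{\top}$. The set of pairs $(y,z)$ is closed and bounded, so $\cG$ is compact.

For $\theta=z+h\in\cB$, the subgradient inequalities and (\ref{eq:parab}) give
\[
F'(\theta)h\leq F(z+2h)-F(z+h)\leq\xi^{\top}h+2t\|h\|^{2},
\]
which is (\ref{eq:touch}).

It remains to bound the volume. The map $z\mapsto y=z-F'(z)^{\top}/t$ sends $\cG$ onto $\cB_{0}$. Take $z_{1},z_{2}\in\cG$ with subgradients $\xi_{1},\xi_{2}$, and let $h=(\xi_{1}-\xi_{2})/t$. Bounding $F(z_{2}+h)$ above by (\ref{eq:parab}) and below by the subgradient inequality at $z_{1}$ yields
\[
F(z_{2})-F(z_{1})-\xi_{1}^{\top}(z_{2}-z_{1})\geq\tfrac{t}{2}\|h\|^{2}.
\]
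Adding the same inequality with the indices exchanged gives $h^{\top}(z_{1}-z_{2})\geq\|h\|^{2}$, and thus $\|z_{1}-z_{2}-h\|\leq\|z_{1}-z_{2}\|$. The map is therefore $1$-Lipschitz and cannot increase volume, so $\mathrm{vol}(\cG)\geq\mathrm{vol}(\cB_{0})$.
\end{proof}

Let $\mu$ be a Borel probability measure on the inputs with $\int\|\sigma\|\,d\mu<\infty$. Examples are a point mass, the empirical measure of a data set, and the time average along a bounded reference trajectory. Define
\begin{equation}
\rho_{\mu}(\theta^{*})\triangleq\sup_{\hat{\theta}\in\Theta\setminus\{\theta^{*}\}}\frac{1}{\|\tilde{\theta}\|^{2}}\int\Big(\|R(\sigma,\theta^{*},\hat{\theta})\|+\|R(\sigma,\hat{\theta},\theta^{*})\|\Big)d\mu(\sigma).\label{eq:rhomu}
\end{equation}
This coefficient covers every estimate $\hat{\theta}$ and linearization about either parameter. Let $\Lambda_{\mu}$ and $\Gamma_{\mu}$ be given by (\ref{eq:constants}) with $\|\sigma\|$ replaced by $\int\|\sigma\|\,d\mu$.

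\begin{thm}\label{thm:linear}
Let Assumption \ref{as:bv} hold, let $\cB\subset\Theta$ be any closed ball of radius $r>0$, and let $\lambda\in(0,1]$. Then there is a nonempty compact set $\cG\subset\cB$ with $\mathrm{vol}(\cG)\geq(1-\lambda)^{p}\,\mathrm{vol}(\cB)$ such that
\begin{equation}
\rho_{\mu}(\theta^{*})\leq\frac{8}{\lambda}\Big(\frac{\Lambda_{\mu}}{r}+2\fb\Gamma_{\mu}\Big)\qquad\text{for all }\theta^{*}\in\cG.\label{eq:linear}
\end{equation}
In particular, for all depths, widths, and output sizes, $\cB$ contains a point $\theta^{*}$ such that, for all $\hat{\theta}\in\Theta$,
\[
\int\|R(\sigma,\theta^{*},\hat{\theta})\|\,d\mu\leq8e^{S/(2e)}\Big(\frac{\sqrt{1+S}}{r}+2\fb(1+S)\Big)\Big(\int\|\sigma\|\,d\mu+6\fa\Big)\|\tilde{\theta}\|^{2}.
\]
Furthermore, for $\varepsilon\in(0,1)$, the same bound multiplied by $p/\varepsilon$ holds for all $\theta^{*}\in\cB$ outside a set of volume at most $\varepsilon\,\mathrm{vol}(\cB)$.
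\end{thm}

\begin{proof}
Let $\theta_{c}$ be the center of $\cB$. The functions $\Psi$ and $\Psi'$ are Borel in $\sigma$ and grow at most linearly in $\|\sigma\|$, so $F\triangleq\int\Psi\,d\mu$ and $F'\triangleq\int\Psi'\,d\mu$ are well defined on $\Theta$. By Theorem \ref{thm:bregman}, $F'$ is a subgradient of $F$, and its norm on $\cB$ is at most $K\triangleq2\Lambda_{\mu}+4\fb\Gamma_{\mu}r$. Adding (\ref{eq:bregman}) to the same inequality with the parameters exchanged shows that the integral in (\ref{eq:rhomu}) is at most
\begin{equation}
(F'(\theta^{*})-F'(\hat{\theta}))\tilde{\theta}.\label{eq:sym}
\end{equation}
Let $\cG$ and $\eta$ be given by Lemma \ref{lem:touch}, and let $\theta^{*}\in\cG$. If $\hat{\theta}\in\cB$, then (\ref{eq:sym}) is at most $(2K/\eta)\|\tilde{\theta}\|^{2}$. If $\hat{\theta}\in\Theta\setminus\cB$, then $\|\tilde{\theta}\|\geq\eta$, and the bound on $P'$ shows that (\ref{eq:sym}) is at most
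\[
4\Lambda_{\mu}\|\tilde{\theta}\|+4\fb\Gamma_{\mu}\|\tilde{\theta}\|^{2}\leq\frac{2K}{\eta}\|\tilde{\theta}\|^{2}.
\]
The constant $2K/\eta$ equals the right side of (\ref{eq:linear}). The last two claims follow from (\ref{eq:depthfree}) with $\lambda=1$ and $\lambda=\varepsilon/p$, using $(1-\varepsilon/p)^{p}\geq1-\varepsilon$.
\end{proof}

\begin{rem}
The set $\cG$ depends on $\mu$, and the estimate $\hat{\theta}$ in (\ref{eq:rhomu}) is held fixed while the input is averaged. An analysis that needs a bound for every triple $(\sigma,\theta^{*},\hat{\theta})$ should use Theorem \ref{thm:uniform} or \ref{thm:bregman}. Remark \ref{rem:tanh} shows that (\ref{eq:linear}) cannot hold for all $\theta^{*}$.
\end{rem}

\section{Lower Bounds on the Remainder}

In this section, $\Theta$ is the whole ball $\{\theta:\|\theta\|\leq\bar{\theta}\}$. The four parts of the next theorem concern, in order, the polynomial in Theorem \ref{thm:uniform} and the constant, the volume fraction, and the hypothesis in Theorem \ref{thm:linear}.

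\begin{thm}\label{thm:lower}
In (i)--(iii), let $\sigma$ be any input and let $\mu$ be the point mass at $\sigma$.
\begin{enumerate}
\item[(i)] If $S\geq e$, some DNN with $\lfloor m\rfloor$ hidden layers satisfies Assumption \ref{as:smooth} and
\[
\sup_{\theta^{*}\neq\hat{\theta}\in\Theta}\frac{\|R(\sigma,\theta^{*},\hat{\theta})\|}{\|\tilde{\theta}\|^{2}}\geq\frac{m}{8e^{2}}\Big(\frac{\fc}{\fb}\tau^{2m-1}\|\sigma_{a}\|^{2}+\fb\tau^{m-1}\|\sigma_{a}\|\Big).
\]
\item[(ii)] If $S\geq e$ and $0<r\leq\bar{\theta}/(2m)$, there are a DNN with $\lfloor m\rfloor$ hidden layers satisfying Assumption \ref{as:bv} and a ball $\cB\subset\Theta$ of radius $r$ such that
\[
\rho_{\mu}(\theta^{*})\geq\frac{\sqrt{m}\,\tau^{m}\|\sigma_{a}\|}{124\,r}\qquad\text{for every }\theta^{*}\in\cB.
\]
\item[(iii)] For a ReLU network with $k=L_{\mathrm{in}}=n=1$ and any $\lambda\in(0,1/2]$, the parameters with $\rho_{\mu}(\theta^{*})\leq\|\sigma_{a}\|/(4\lambda)$ lie in a set of volume at most $(1-\lambda)^{p/3-1}\,\mathrm{vol}(\Theta)$.
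\item[(iv)] Let $\varsigma$ be twice continuously differentiable, and consider the one-neuron network $\Phi=u\,\varsigma(w^{\top}\sigma+\beta_{0})+\beta_{1}$ with $\sigma\in\RR^{2}$. Let $\cB$ be a closed ball in the interior of $\Theta$ on which $u\neq0$ and $w\neq0$, and let $\mu_{s}$ be uniform on the circle $\|\sigma\|=s$. Then there is $C_{\cB}>0$ such that
\[
\liminf_{s\to\infty}\frac{1}{s}\inf_{\theta^{*}\in\cB}\rho_{\mu_{s}}(\theta^{*})\geq C_{\cB}\int_{\RR}|\varsigma''(\zeta)|\,d\zeta,
\]
where the right side may be infinite.
\end{enumerate}
\end{thm}

\begin{proof}
For (i) and (ii), put $q\triangleq\lfloor m\rfloor\geq1$ and $\chi\triangleq\sqrt{S/(q+1)}$. Then $\tau\sqrt{q/(q+1)}\leq\chi\leq\tau$. Moreover $\tau^{q}\geq\tau^{m}/\sqrt{e}$, because either $q=m$ or $\tau=\sqrt{e}$. Hence,
\begin{equation}
q\geq m/2,\qquad\chi\leq\tau,\qquad\chi^{q}\geq\tau^{m}/e.\label{eq:chi}
\end{equation}
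Consider a DNN with $q$ hidden layers. Use the activation $\zeta\mapsto\fb\zeta$ in the first $q-1$ of them and an activation $f$ with $f(0)=0$ in the last. Let the first column of $V_{0}$ be $w_{0}\sigma_{a}/\|\sigma_{a}\|$, let the $(1,1)$ entry of $V_{j}$ be $w_{j}$ for $1\leq j\leq q$, and set all other entries to zero. This embeds $(w_{0},\ldots,w_{q})$ isometrically in the parameter space, and the first output equals
\[
w_{q}f(z),\qquad z\triangleq\|\sigma_{a}\|\,\fb^{q-1}w_{0}\cdots w_{q-1}.
\]
Let $v\triangleq(1,\ldots,1,0)/\sqrt{q}$.

(i) Let $\hat{\theta}$ be the point at which every $w_{j}$ equals $\chi/\fb$, so that $\|\hat{\theta}\|=\bar{\theta}$, and let $z_{0}$ be the value of $z$ there. The activation
\[
f(\zeta)=\frac{\fb^{2}}{\fc}\Big(\cos\frac{\fc z_{0}}{\fb}-\cos\frac{\fc(\zeta-z_{0})}{\fb}\Big)
\]
satisfies Assumption \ref{as:smooth}, with $f'(z_{0})=0$ and $f''(z_{0})=\fc$. The derivative of $z$ along $v$ is $\|\sigma_{a}\|\sqrt{q}\,\chi^{q-1}$. Hence the second derivative of the output along $-v$ is $(\fc/\fb)\,q\chi^{2q-1}\|\sigma_{a}\|^{2}$. With $f(\zeta)=\fb\zeta$ instead, the second derivative along $-(1,\ldots,1)/\sqrt{q+1}$ is $\fb q\chi^{q-1}\|\sigma_{a}\|$. Both directions point into $\Theta$, so in each case the supremum is at least half the second derivative. For one of the two networks it is therefore at least a quarter of the sum of these values, and (\ref{eq:chi}) gives the claim.

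(ii) Let $\chi_{r}\triangleq(1-r/\bar{\theta})\chi$. By Bernoulli's inequality, $\chi_{r}^{q}\geq\chi^{q}/2$. Center $\cB$ at the point $\theta_{c}$ at which every $w_{j}$ equals $\chi_{r}/\fb$, which has norm $\bar{\theta}-r$. Let $z_{0}>0$ be the value of $z$ there, and take $f(\zeta)=\fb\max\{\zeta-z_{0},0\}$. Assumption \ref{as:bv} holds by Remark \ref{rem:activations}. The first output is zero at $\theta_{c}$, nonnegative at $\theta_{c}-rv$, and at least $\|\sigma_{a}\|\sqrt{q}\,\chi_{r}^{q}r$ at $\theta_{c}+rv$. For any $\theta^{*}\in\cB$, the linearization about $\theta^{*}$ is an affine function that approximates these three values to within $4r^{2}\rho_{\mu}(\theta^{*})$. Taking the second difference gives
\[
16r^{2}\rho_{\mu}(\theta^{*})\geq\|\sigma_{a}\|\sqrt{q}\,\chi_{r}^{q}r.
\]
The claim follows from (\ref{eq:chi}) and $32\sqrt{2}\,e<124$.

(iii) With $N$ neurons besides the bias entry, $p=3(N+1)$. For neuron $i$ at $\theta^{*}$, let $u_{i}$ be its output weight and let $w_{i}$ be the component of its incoming weights along $\sigma_{a}/\|\sigma_{a}\|$. Outside a null set, all $w_{i}\neq0$. Replacing $w_{i}$ by $-w_{i}$ gives $\hat{\theta}\in\Theta$ with $\|\tilde{\theta}\|=2|w_{i}|$, and both remainders in (\ref{eq:rhomu}) have absolute value $\|\sigma_{a}\||u_{i}w_{i}|$. Hence $\rho_{\mu}(\theta^{*})\geq\|\sigma_{a}\||u_{i}|/(2|w_{i}|)$, and the stated condition forces $|w_{i}|\geq2\lambda|u_{i}|$ for every $i$. Under the uniform distribution on $\Theta$, the polar angles of the pairs $(u_{i},w_{i})$ are independent and uniform, by rotation invariance. The last event therefore has probability $(1-\frac{2}{\pi}\arctan2\lambda)^{N}\leq(1-\lambda)^{N}$.

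(iv) Let $\hat{\theta}$ tend to $\theta^{*}$ by perturbing $w$ in a direction orthogonal to $w$. Taylor's theorem, applied uniformly on the circle, gives
\begin{align*}
\rho_{\mu_{s}}(\theta^{*}) & \geq\frac{|u|s^{2}}{2\pi}\int_{0}^{2\pi}\big|\varsigma''(s\|w\|\cos\alpha+\beta_{0})\big|\sin^{2}\alpha\,d\alpha\\
 & =\frac{|u|s^{2}}{\pi}\int_{-1}^{1}\big|\varsigma''(s\|w\|t+\beta_{0})\big|\sqrt{1-t^{2}}\,dt\geq\frac{|u|s}{2\pi\|w\|}\int_{|\zeta-\beta_{0}|\leq s\|w\|/2}|\varsigma''(\zeta)|\,d\zeta.
\end{align*}
On $\cB$, the quantities $|u|/\|w\|$ and $\|w\|$ are bounded away from zero and $\beta_{0}$ is bounded. Letting $s\to\infty$ proves the claim.
\end{proof}

\begin{rem}
Since $A\leq7\fa\|\sigma_{a}\|$, part (i) shows that, for $S\geq e$, (\ref{eq:rho}) is optimal over DNNs with at most $k$ hidden layers up to a factor $C\fa^{2}$, where $C$ is an absolute constant. When $k\leq S/e$, the examples have exactly $k$ hidden layers. In the range of part (ii), $\fb r\leq\tau/(2\sqrt{m})$, so (\ref{eq:linear}) with $\lambda=1$ is optimal over the same range of depths up to a factor $C\fa$. Part (iii) shows that the factor $p$ in Theorem \ref{thm:linear} is needed to cover most of a ball. By part (iv) and Remark \ref{rem:activations}, a twice continuously differentiable activation admits a bound of the form (\ref{eq:linear}) if and only if $\int|\varsigma''|<\infty$, and no such activation admits sublinear growth unless it is affine.
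\end{rem}

\begin{rem}\label{rem:tanh}
The gap between Theorems \ref{thm:uniform} and \ref{thm:linear} already occurs for the hyperbolic tangent, which satisfies both assumptions with $\fa=\fb=1$. Use it in every hidden layer of the network in the proof of (i), and suppose $S\geq e$ and $\|\sigma_{a}\|\geq2$, so that $\chi\geq1$. At $\hat{\theta}=(0,\chi,\ldots,\chi)$, the output is zero and its derivative in $w_{0}$ is $\|\sigma_{a}\|\chi^{q}$. Moving $w_{0}$ to $2\chi^{1-q}/\|\sigma_{a}\|\leq\chi$ changes the linearization by $2\chi$ and the output by at most $\chi$. By (\ref{eq:chi}), this pair of parameters satisfies $\|R\|\geq\tau^{2m-1}\|\sigma_{a}\|^{2}\|\tilde{\theta}\|^{2}/(4e^{2})$.
\end{rem}

\end{document}
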